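# The Exact Role of the Convex Hull in the Gateaux Representation of Cores of Continuous Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marinacci and Montrucchio proved that the core of a bounded, continuous and supermodular game on a standard Borel space is the weak\*-closed convex hull of the Gateaux derivatives of its Choquet integral at injective functions. For every such game we determine exactly how many derivatives have to be averaged. In particular, the convex hull can be deleted if and only if no two individual players interact, as is the case in non-atomic games. Each core element then coincides with a single derivative on any given finite partition. This matching property does not need supermodularity: it holds for all absolutely continuous games on standard Borel spaces in which no two players interact. For supermodular games that are absolutely continuous with respect to a non-atomic measure, we also prove a version with Frechet derivatives on arbitrary measurable spaces.

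MSC (2020): Primary 91A12; Secondary 28E10, 49J50

## 1 Introduction

The core of a finite supermodular game is the polytope spanned by its marginal vectors (Shapley, 1971). Marinacci and Montrucchio (2002) carried this description over to infinite games by reading marginal vectors as derivatives. Let $\nu$ be a bounded, continuous and supermodular game on a standard Borel space $(\Omega,\Sigma)$. Let $\mathcal D(\nu)$ be the set of Gateaux derivatives $D\nu(X)$ of its Choquet integral at the bounded measurable injective functions $X$. Their main theorem states that

$$core(\nu)=\overline{co}^{\,w^*}\mathcal D(\nu).\tag{1}$$

In a finite game, the convex hull in Eq. (1) supplies every core element other than the vertices. We show that in infinite games it is needed only because of interactions between individual players. Say that two players *interact* if the marginal contribution of one of them to some coalition depends on the presence of the other. Under the hypotheses of Eq. (1), we prove that

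$$core(\nu)=\overline{\mathcal D(\nu)}^{\,w^*}\tag{2}$$

if and only if no two players interact.

Our main result, Theorem 7, also settles all the other cases. It uses an index $d(\nu)\in\{0,1,\dots,\infty\}$, the largest dimension that can be generated by breaking finitely many ties in a ranking of the players. Write $co_p$ for the set of convex combinations of at most $p$ points. For every absolutely continuous game on a standard Borel space,

$$core(\nu)=\overline{co_p\,\mathcal D(\nu)}^{\,w^*}\quad\Longleftrightarrow\quad \nu\text{ is supermodular and }p>d(\nu).\tag{3}$$

Absolute continuity is meant as in Aumann and Shapley (1974), except that atoms are allowed. This class contains all the games covered by Eq. (1) and their differences.

Behind Eq. (3) is an exact statement, which needs neither a closure nor supermodularity. For the same class of games, Theorem 6 shows that on any finite partition each core element *equals* a convex combination of at most $d(\nu)+1$ derivatives.

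More is true for *non-atomic* games, by which we mean games that are absolutely continuous with respect to a non-atomic measure. On a standard Borel space, a single derivative matches a given core element on any countable partition (Theorem 9). If the game is also supermodular, finite partitions can be matched by a Frechet derivative, on any measurable space (Theorem 10).

As an illustration, let $P=(P_1,\dots,P_n)$ be a vector of non-atomic probabilities on a standard Borel space and let $f$ be continuously differentiable, with $f(0)=0$. For each $m\in core(f\circ P)$ and each countable partition $\{A_j\}$ there is an injective $X$ such that

$$m(A_j)=\sum_{i=1}^n\int_{A_j}\frac{\partial f}{\partial x_i}(G_X\circ X)\,dP_i\qquad\text{for all }j,\tag{4}$$

where $G_X(t)=(P_1(X\ge t),\dots,P_n(X\ge t))$.

We know of two special settings in which density statements like Eq. (2) were available. One is that of scalar non-atomic measure games, through the theory of rearrangements (Ryff, 1965; Burton, 1987). The other is that of the measurable matroids of Bérczi, Imolay and Schweitzer (2026). The nearest finite analogue of Theorem 6 is due to Monderer, Samet and Shapley (1992). We compare these results with ours in the Concluding Remarks.

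Section 2 collects preliminaries, Section 3 states the general results, and Section 4 treats measure games. Section 5 discusses related work and Section 6 contains the proofs. The main tools are Lemmas 15–17. They provide one function $Z$ such that $Z+S$ has only finitely many ties for *every* simple function $S$. A finite-dimensional maximization over $S$ then produces the required derivatives, and averaging is needed only to break those ties.

## 2 Preliminaries

Let $(\Omega,\Sigma)$ be a measurable space, whose points are the players. All sets and partitions are measurable, and the cells of a partition are non-empty. We write $B(\Sigma)$ for the bounded measurable functions with the sup norm. Its dual is the space $ba(\Sigma)$ of bounded charges, with pairing $\langle X,m\rangle=\int X\,dm$. A *measure* is a countably additive element of $ba(\Sigma)$. The letter $\mu$ always denotes a positive measure.

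### 2.1 Set Functions

A *game* is a function $\nu:\Sigma\to\mathbb R$ with $\nu(\varnothing)=0$. It is

- *bounded* if $\sup_A|\nu(A)|<\infty$;
- *continuous* if $\nu(A_n)\to0$ and $\nu(A_n^c)\to\nu(\Omega)$ whenever $A_n\downarrow\varnothing$;
- *supermodular* (or convex) if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all $A,B$.

A *subchain* is a finite family $E_1\subseteq F_1\subseteq E_2\subseteq\dots\subseteq E_n\subseteq F_n$. The variation norm $\|\nu\|$ is the supremum of $\sum_j|\nu(F_j)-\nu(E_j)|$ over subchains, and $bv(\Sigma)$ is the space of games for which it is finite.

We write $\nu\ll\mu$ if $\nu\in bv(\Sigma)$ and for each $\varepsilon>0$ there is $\delta>0$ such that, for every subchain,

$$\sum_j\mu(F_j\setminus E_j)\le\delta\quad\Longrightarrow\quad\sum_j|\nu(F_j)-\nu(E_j)|\le\varepsilon .$$

The game is *absolutely continuous* if $\nu\ll\mu$ for some $\mu$, and *non-atomic* if $\mu$ can be chosen non-atomic. The absolutely continuous games form a vector space $ac(\Sigma)$, which contains all games when $\Omega$ is finite.

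We use the following *compactness criterion* (Dunford and Schwartz, 1958, Theorems IV.9.1 and IV.9.2, with the Eberlein–Šmulian Theorem). For a bounded set $K$ of measures, these properties are equivalent:

- $K$ is relatively weakly compact, or equivalently relatively weakly sequentially compact;
- $\sup_{m\in K}|m(A_n)|\to0$ whenever $A_n\downarrow\varnothing$;
- there is $\mu$ such that $\sup_{m\in K}|m|(E)\to0$ as $\mu(E)\to0$.

### 2.2 Cores, Choquet Integrals and Derivatives

The core of $\nu$ is the convex and weak\*-closed set

$$core(\nu)=\{m\in ba(\Sigma): m\ge\nu,\ m(\Omega)=\nu(\Omega)\}.$$

Its elements satisfy

$$\nu(E)\le m(E)\le\nu(\Omega)-\nu(E^c),\tag{5}$$

so the core of a bounded game is bounded and weak\*-compact.

The Choquet integral of $X\in B(\Sigma)$ with respect to $\nu\in bv(\Sigma)$ is

$$\nu(X)=\int_0^\infty\nu(X\ge t)\,dt+\int_{-\infty}^0[\nu(X\ge t)-\nu(\Omega)]\,dt .$$

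It satisfies $\nu(X+c)=\nu(X)+c\,\nu(\Omega)$ for constants $c$. By Lemma 22 of Marinacci and Montrucchio (2002),

$$|\nu(X)-\nu(Y)|\le\|\nu\|\,\|X-Y\|.\tag{6}$$

Put $\nu'(X;Y)=\lim_{t\downarrow0}[\nu(X+tY)-\nu(X)]/t$ when the limit exists. If some $m\in ba(\Sigma)$ satisfies $\nu'(X;Y)=\langle Y,m\rangle$ for all $Y$, then $m$ is the *Gateaux derivative* $D\nu(X)$. It is a *Frechet derivative* if the limit is uniform over $\|Y\|\le1$. By Eq. (6), $\|D\nu(X)\|\le\|\nu\|$.

The following facts go back to Choquet (1953). In this form they are in Section 2 of Marinacci and Montrucchio (2002).

**Lemma 1** *Let $\nu$ be bounded and supermodular. Then $\nu\in bv(\Sigma)$, on every chain of sets $\nu$ agrees with some core element, and $\nu(X)=\min\{\langle X,m\rangle:m\in core(\nu)\}$ for all $X\in B(\Sigma)$.*

For such a game the Choquet integral is therefore concave, and every minimizer is a supergradient at $X$. Hence $D\nu(X)$ belongs to the core whenever it exists.

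The next lemma follows from a standard argument (cf. Schmeidler, 1972).

**Lemma 2** *A supermodular game belongs to $ac(\Sigma)$ if and only if it is bounded and continuous.*

### 2.3 Rankings and Ties

Let $(\Omega,\Sigma)$ be standard Borel, and view $X\in B(\Sigma)$ as a ranking of the players. A set $U$ is an *upper set* of $X$ if $\omega\in U$ and $X(\omega')\ge X(\omega)$ imply $\omega'\in U$. The upper sets are exactly the sets $\{X\ge t\}$ and $\{X>t\}$, for $t\in\mathbb R$.

The set of tied players is

$$T(X)=\{\omega: X(\omega)=X(\omega')\text{ for some }\omega'\ne\omega\}.$$

The values of $X$ on $T(X)$ are the *tie levels*, and the corresponding level sets are the *tie classes*.

By the Lusin–Souslin Theorem, a measurable real function that is injective on $E$ maps $E$ onto a Borel set (Kechris, 1995, Section 15.A). If $E\cap T(X)=\varnothing$, then also $E=X^{-1}(X(E))$. Hence

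$$E\in\sigma(X)\quad\text{whenever}\quad E\cap T(X)=\varnothing.\tag{7}$$

A *refinement* of $X$ is an injective $X'\in B(\Sigma)$ such that $X(\omega)>X(\omega')$ implies $X'(\omega)>X'(\omega')$. Every upper set of $X$ is then an upper set of $X'$.

When $T(X)$ is finite, any way of ordering the players within the tie classes is induced by a refinement. Indeed, take $X'=X+\sum_q1_{\{X>q\}}+\theta$, where $q$ runs over the tie levels and $\theta:\Omega\to[0,1)$ vanishes off $T(X)$ and induces the desired orders.

## 3 General Results

We first extend the differentiability theorem of Marinacci and Montrucchio (2002, Theorem 5) to games that need not be supermodular. We also compute directional derivatives in the presence of ties.

**Theorem 3** *Let $(\Omega,\Sigma)$ be standard Borel, $\nu\in ac(\Sigma)$ and $X\in B(\Sigma)$.*

*(i) If $X$ is injective, then $D\nu(X)$ exists. It is the unique measure that agrees with $\nu$ on the upper sets of $X$.*

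*(ii) If $T(X)$ is finite, then the set*

$$W(X)=\{D\nu(X'):X'\text{ is a refinement of }X\}$$

*is finite, and its elements coincide outside $T(X)$. For each $Y\in B(\Sigma)$ there is $w\in W(X)$ with $\nu'(X;Y)=\langle Y,w\rangle$.*

Thus $\mathcal D(\nu)=\{D\nu(X):X\in B(\Sigma)\text{ injective}\}$ is well defined for all $\nu\in ac(\Sigma)$. The sets $W(X)$ give the index that governs our representation.

**Definition 4** *The interaction index of a game $\nu\in ac(\Sigma)$ on a standard Borel space is*

$$d(\nu)=\sup\{\dim co\,W(X):X\in B(\Sigma),\ T(X)\text{ finite}\}.$$

*Two distinct players $a,b$ interact if, for some $E$ containing neither of them,*

$$\Delta_{ab}\nu(E)=\nu(E\cup\{a,b\})-\nu(E\cup\{a\})-\nu(E\cup\{b\})+\nu(E)\ne0 .$$

**Lemma 5** *Let $(\Omega,\Sigma)$ be standard Borel and $\nu\ll\mu$. Let $I$ be the set of players who interact with some other player.*

*(i) $d(\nu)=0$ if and only if $I=\varnothing$.*

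*(ii) If $I$ is finite and non-empty, then $d(\nu)\le|I|-1$.*

*(iii) Every player in $I$ is an atom of $\mu$.*

In particular, $d(\nu)=0$ whenever $\mu$ has at most one atom. We can now state the matching theorem.

**Theorem 6** *Let $(\Omega,\Sigma)$ be standard Borel, $\nu\in ac(\Sigma)$ and $m\in core(\nu)$. Let $\{A_1,\dots,A_k\}$ be a partition of $\Omega$. There exist $X\in B(\Sigma)$ with $|T(X)|\le2(k-1)$ and a convex combination $\widehat m$ of at most $\min\{k,d(\nu)+1\}$ elements of $W(X)$ such that*

$$\widehat m(A_i)=m(A_i)\qquad\text{for }i=1,\dots,k.$$

This sharpens Eq. (1) even when $d(\nu)=\infty$. The match is exact, and the derivatives being averaged differ only in what they pay to at most $2(k-1)$ players.

Our main result shows that $d(\nu)+1$ is the right number of derivatives for each bounded, continuous and supermodular game.

**Theorem 7** *Let $(\Omega,\Sigma)$ be standard Borel, $\nu\in ac(\Sigma)$, and $p\ge1$ an integer.*

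*(i) Each element of $core(\nu)$ is the weak\* limit of a sequence in $co\,\mathcal D(\nu)$. If $p>d(\nu)$, the sequence can be taken in $co_p\,\mathcal D(\nu)$.*

*(ii) $core(\nu)=\overline{co_p\,\mathcal D(\nu)}^{\,w^*}$ if and only if $\nu$ is supermodular and $p>d(\nu)$.*

*(iii) $core(\nu)=\overline{co}^{\,w^*}\mathcal D(\nu)$ if and only if $\nu$ is supermodular.*

The "if" part of (iii) is Eq. (1), which our proof does not use. Taking $p=1$ and applying Lemmas 2 and 5 and Theorem 6, we obtain the following.

**Corollary 8** *Let $\nu$ be a bounded, continuous and supermodular game on a standard Borel space. The following conditions are equivalent:*

*(i) no two players interact;*

*(ii) for each $m\in core(\nu)$ and each finite partition, some element of $\mathcal D(\nu)$ agrees with $m$ on all cells;*

*(iii) $core(\nu)=\overline{\mathcal D(\nu)}^{\,w^*}$.*

Here (ii) implies (iii) because the core is bounded and the simple functions are dense in $B(\Sigma)$.

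We end the section with two further results on non-atomic games. The first allows infinitely many cells.

**Theorem 9** *Let $\nu$ be a non-atomic game on a standard Borel space, not necessarily supermodular. For each $m\in core(\nu)$ and each countable partition $\{A_i\}$, there is an injective $X\in B(\Sigma)$ such that $D\nu(X)(A_i)=m(A_i)$ for all $i$.*

The second removes the standard Borel assumption and gives Frechet derivatives. It does not claim that $X$ is injective, since injective functions need not exist in this generality.

**Theorem 10** *Let $\nu$ be a non-atomic supermodular game on any measurable space. For each $m\in core(\nu)$ and each finite partition $\{A_1,\dots,A_k\}$, there is $X\in B(\Sigma)$ at which $\nu$ is Frechet differentiable and $D\nu(X)(A_i)=m(A_i)$ for all $i$. Consequently, $core(\nu)$ is the weak\* closure of the set of Frechet derivatives of $\nu$.*

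## 4 Application: Measure Games

### 4.1 Non-Atomic Measure Games

Let $P=(P_1,\dots,P_n)$ be a vector of non-atomic probabilities. Its range $R(P)$ is compact and convex by the Lyapunov Theorem. Let $f:R(P)\to\mathbb R$ be Lipschitz, with $f(0)=0$, and put $\overline P=\sum_iP_i$.

For $E\subseteq F$, the increment $|f(P(F))-f(P(E))|$ is at most a constant times $\overline P(F\setminus E)$. So $f\circ P\ll\overline P$, and the game is non-atomic. This covers nonsmooth games such as the market game $\min_iP_i$.

For smooth $f$, the derivatives have the form that Marinacci and Montrucchio (2002, Theorem 11) found in the supermodular case.

**Proposition 11** *Let $(\Omega,\Sigma)$ be standard Borel and $P$ a vector of non-atomic probabilities. Let $f$ be continuously differentiable on a neighborhood of $R(P)$, with $f(0)=0$. Then $\mathcal D(f\circ P)$ consists of the measures*

$$E\mapsto\sum_{i=1}^n\int_E\frac{\partial f}{\partial x_i}(G_X\circ X)\,dP_i,\qquad X\in B(\Sigma)\text{ injective}.\tag{8}$$

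*On any countable partition, each core element agrees with one of these measures. Their weak\* closure contains $core(f\circ P)$, and equals it if and only if $f\circ P$ is supermodular.*

**Example.** The weak\* closure cannot be replaced by the norm closure. Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\nu=\lambda^2$, so that $\lambda\in core(\nu)$. For injective $X$, the density $2\,G_X\circ X$ of $D\nu(X)$ is uniformly distributed on $[0,2]$. Hence $\|D\nu(X)-\lambda\|=1/2$ for every injective $X$.

### 4.2 Scalar Measure Games with Atoms

Every value of the index occurs already among scalar measure games.

**Proposition 12** *Let $P$ be a probability on a standard Borel space with $N\in\{0,1,\dots,\infty\}$ atoms. Let $f:[0,1]\to\mathbb R$ be continuous and convex, with $f(0)=0$. Then $f\circ P$ is supermodular and absolutely continuous, and*

$$d(f\circ P)\le\max\{N-1,0\},$$

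*with equality if $f$ is strictly convex.*

Thus, for strictly convex $f$ and $1\le N<\infty$, averages of $N$ derivatives are weak\* dense in the core, and averages of fewer are not.

## 5 Concluding Remarks

**1.** When $\Omega$ is finite, $\mathcal D(\nu)=W(0)$ is the set of marginal vectors. Theorem 7 then gives the theorem of Weber (1988) that the core lies in their convex hull. It also gives the theorem of Shapley (1971) and Ichiishi (1981) that equality characterizes supermodularity. The separation step in Lemma 17 follows the proof of Weber's theorem by Derks (1992).

Monderer, Samet and Shapley (1992) showed that each core element of a finite game is a weighted Shapley value, that is, the expected marginal vector of a suitably biased random order. Theorem 6 also biases an order, cell by cell. When no two players interact, that order is deterministic. Adjusting one additive constant per cell by optimization is a device familiar from semi-discrete transport (Aurenhammer, Hoffmann and Aronov, 1998).

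**2.** The representations of El Kaabouchi (1994), Carlier and Dana (2003) and Marinacci and Montrucchio (2002) all involve a convex hull. For scalar non-atomic games, its removal is essentially the classical fact that the weak closure of the set of rearrangements of a function is convex (see Ryff, 1965, and Burton, 1987).

Bérczi, Imolay and Schweitzer (2026, Section 5.2) consider the rank function $r$ of a measurable matroid. They show that each basic minorizing measure of $r$ is a weak\* limit of base measures. Base measures are particular derivatives of the game $E\mapsto r(\Omega)-r(E^c)$, so their result gives Eq. (2) for these games. Corollary 8 identifies all the bounded, continuous and supermodular games on standard Borel spaces for which Eq. (2) holds.

For non-atomic games, the measure constructed in Lemma 14 is the one that Aumann and Shapley (1974, Chapter II) associate with a measurable order. Their mixing value, when it exists, is a setwise limit of such measures. Theorem 7 shows that every core element of a non-atomic game is such a limit too.

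**3.** Lovász (2023), Bérczi, Borbényi, Lovász and Tóth (2024), and Chen, Liu, Xiao and Zhang (2025) study extreme and exposed points of base polytopes of infinite submodular functions. We do not characterize these points. However, each Gateaux derivative of a bounded supermodular game is an exposed point of its core. Theorem 10 therefore shows that exposed points are weak\* dense in the core of every non-atomic supermodular game.

Two questions are left open. The first is to describe the weak\* closure of $\mathcal D(\nu)$ when players interact. The second, raised by Marinacci and Montrucchio (2002), is to find an exact calculus representation of the core without supermodularity. For absolutely continuous games, Theorem 7 gives an inclusion and shows that it is strict whenever supermodularity fails.

## 6 Proofs

### 6.1 Proof of Lemma 2

A game in $ac(\Sigma)$ is clearly bounded and continuous.

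Conversely, let $\nu$ be bounded, continuous and supermodular. By Eq. (5), the core is bounded and $m(A_n)\to0$ uniformly over the core whenever $A_n\downarrow\varnothing$. The compactness criterion gives $\mu$ such that $\sup_{m\in core(\nu)}|m|(E)\to0$ as $\mu(E)\to0$.

By Lemma 1, $\nu\in bv(\Sigma)$, and on any subchain $\nu$ agrees with some core element $m$. Then $\sum_j|\nu(F_j)-\nu(E_j)|\le|m|\big(\bigcup_j(F_j\setminus E_j)\big)$. Hence $\nu\ll\mu$. ■

### 6.2 Proof of Theorem 3

The following estimate takes the place of concavity. It holds on any measurable space.

**Lemma 13** *Let $\nu\ll\mu$ and $\varepsilon>0$. There is $M\ge0$ such that:*

*(i) $\sum_j|\nu(F_j)-\nu(E_j)|\le\varepsilon+M\sum_j\mu(F_j\setminus E_j)$ for every subchain;*

*(ii) $|\nu(X)-\nu(Y)|\le2\varepsilon\|X-Y\|+M\int|X-Y|\,d\mu$ for all $X,Y\in B(\Sigma)$;*

*(iii) $|m(E)|\le2\varepsilon+M\mu(E)$ for all $E$, whenever $m$ is a core element or a Gateaux derivative of $\nu$.*

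**Proof.** Take $\delta$ from the definition of $\nu\ll\mu$ and put $M=\|\nu\|/\delta$. Point (i) follows by distinguishing whether or not $\sum_j\mu(F_j\setminus E_j)\le\delta$.

For (ii), suppose first that $Y\le X$ and $h=\|X-Y\|>0$. Then

$$\{Y\ge t\}\subseteq\{X\ge t\}\subseteq\{Y\ge t-h\}.$$

Fix $s\in[0,h)$ and consider the pairs $\{Y\ge s+jh\}\subseteq\{X\ge s+jh\}$ for $j\in\mathbb Z$. Only finitely many consist of two different sets, and these form a subchain. By (i),

$$\sum_j|\nu(X\ge s+jh)-\nu(Y\ge s+jh)|\le\varepsilon+M\sum_j\mu(Y<s+jh\le X).$$

Integrating over $s\in[0,h)$ gives $|\nu(X)-\nu(Y)|\le\varepsilon h+M\int(X-Y)\,d\mu$. For general $X$ and $Y$, compare each with $\min\{X,Y\}$ and add the two estimates.

Point (iii) follows from (ii), by Eq. (5) for core elements and by taking difference quotients in the direction $1_E$ for derivatives. ■

In particular, $\nu(E_n)\to\nu(E)$ whenever $\mu(E_n\triangle E)\to0$.

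**Lemma 14** *Let $(\Omega,\Sigma)$ be standard Borel, $\nu\ll\mu$, and $X\in B(\Sigma)$ injective. There is a unique measure $m_X$ that agrees with $\nu$ on the sets $\{X\ge t\}$. It agrees with $\nu$ on all upper sets of $X$, and $m_X\ll\mu$.*

**Proof.** The function $t\mapsto\nu(X\ge t)$ is left continuous, has bounded variation, and vanishes for large $t$. So there is a signed Borel measure $\rho$ on $\mathbb R$ with $\rho([t,\infty))=\nu(X\ge t)$.

By Lemma 13(i), $|\rho(B)|\le\varepsilon+M\mu(X^{-1}(B))$ when $B$ is a finite union of intervals $[s,t)$. Approximation in the measure $|\rho|+\mu\circ X^{-1}$ extends this to all Borel sets $B$. As $\varepsilon$ is arbitrary, $\rho\ll\mu\circ X^{-1}$. In particular, $\rho$ is concentrated on the Borel set $X(\Omega)$.

Therefore $m_X(E)=\rho(X(E))$ defines a measure with $m_X\ll\mu$ and $m_X(X\ge t)=\nu(X\ge t)$. Taking increasing unions gives $m_X(X>t)=\nu(X>t)$.

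The sets $\{X\ge t\}$ form a $\pi$-system that contains $\Omega$ and, by Eq. (7), generates $\Sigma$. This gives uniqueness. ■

**Proof of Theorem 3.** Let $\nu\ll\mu$. Suppose that $T=T(X)$ is finite, possibly empty, and let $Q=X(T)$ be the set of tie levels. Given $Y\in B(\Sigma)$, choose a refinement $X'$ that ranks $a$ above $b$ whenever $X(a)=X(b)$ and $Y(a)>Y(b)$. Put $w=m_{X'}$. We claim that

$$\nu'(X;Y)=\langle Y,w\rangle.\tag{9}$$

Write $c=\|Y\|$. By Eq. (7), $Y=\varphi\circ X$ on $\Omega\setminus T$ for a Borel function $\varphi:\mathbb R\to[-c,c]$. Let $\kappa$ be the image under $X$ of the restriction of $\mu$ to $\Omega\setminus T$. Then $\kappa(Q)=0$.

Approximate $\varphi$ in $L^1(\kappa)$ by Lipschitz functions with values in $[-c,c]$, and modify them linearly on short intervals on either side of each $q\in Q$. This gives functions $\varphi_n:\mathbb R\setminus Q\to[-c,c]$ that converge to $\varphi$ in $L^1(\kappa)$, are Lipschitz on each component of $\mathbb R\setminus Q$, and satisfy

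$$\varphi_n(q-)=-c,\qquad\varphi_n(q+)=c\qquad(q\in Q).$$

Let $Y_n=\varphi_n\circ X$ off $T$ and $Y_n=Y$ on $T$. Then $\|Y_n\|\le c$ and $Y_n\to Y$ in $L^1(\mu)$.

Fix $n$. For small $t>0$, the map $s\mapsto s+t\varphi_n(s)$ is non-decreasing on $\mathbb R\setminus Q$, and at each $q\in Q$ it jumps from $q-tc$ to $q+tc$. On the tie class of level $q$, the function $X+tY_n=q+tY$ takes values in $[q-tc,q+tc]$ and is non-decreasing in $X'$. So $X+tY_n$ is a non-decreasing function of $X'$ on all of $\Omega$.

Hence $\nu$ and $w$ agree on the upper sets of $X+tY_n$, as they do on those of $X$. It follows that $\nu(X+tY_n)-\nu(X)=t\langle Y_n,w\rangle$. By Lemma 13(ii),

$$\limsup_{t\downarrow0}\left|\frac{\nu(X+tY)-\nu(X)}{t}-\langle Y,w\rangle\right|\le4\varepsilon c+M\int|Y-Y_n|\,d\mu+|\langle Y-Y_n,w\rangle| .$$

The last two terms vanish as $n\to\infty$, since $w\ll\mu$. Letting $\varepsilon\to0$ proves Eq. (9).

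If $X$ is injective, we can take $X'=X$ for every $Y$. So $D\nu(X)=m_X$, which proves (i).

For (ii), $m_{X'}$ depends only on the order induced by $X'$, so $W(X)$ is finite. Its elements agree on the sets $\{X\ge t\}$ and hence on $\sigma(X)$. By Eq. (7), they coincide outside $T$. The last assertion is Eq. (9). ■

### 6.3 Proof of Lemma 5

Let $T(X)$ be finite. Take two refinements $X',X''$ whose orders differ only by exchanging two consecutive members $a,b$ of a tie class, with $a$ above $b$ in $X'$. Let $E$ be the set of players ranked above both. By Theorem 3, the two derivatives coincide outside $T(X)$, and each gives every player his marginal contribution to the set of players ranked above him. Hence

$$D\nu(X'')-D\nu(X')=\Delta_{ab}\nu(E)\,(\delta_a-\delta_b).\tag{10}$$

Any two ways of breaking the ties are linked by finitely many such exchanges. So differences of elements of $W(X)$ lie in the span of $\{\delta_a-\delta_b:a,b\in I\}$. This proves (ii) and the "if" part of (i).

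Suppose now that $\Delta_{ab}\nu(E)\ne0$. Take a measurable injection $Z:\Omega\to[0,1]$. Let $X=2$ on $\{a,b\}$ and $X=Z+3\cdot1_E$ elsewhere. By Eq. (10), $W(X)$ has two distinct elements, so $d(\nu)\ge1$.

Finally, if $\mu(\{a\})=0$, then $\nu(E\cup\{a\})=\nu(E)$ for all $E$. This gives (iii). ■

### 6.4 Proof of Theorem 6

The first lemma is a simple variant of the construction of independent real numbers by von Neumann (1928).

**Lemma 15** *On a standard Borel space there is a measurable $Z:\Omega\to[0,1]$ such that*

$$\pm Z(\omega_1)\pm\dots\pm Z(\omega_r)\ne0\tag{11}$$

*for all $r\ge1$, all distinct $\omega_1,\dots,\omega_r$, and all choices of signs. In particular, $Z$ is injective.*

**Proof.** A countable separating family of sets codes the players, injectively and measurably, by infinite binary sequences. Number the finite binary strings by the positive integers. Let $N(\omega)$ be the set of numbers of the initial segments of the code of $\omega$. These sets are infinite and have finite pairwise intersections. Put

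$$Z(\omega)=\sum_{n\in N(\omega)}2^{-n^2}.$$

The sum in Eq. (11) equals $\sum_nc_n2^{-n^2}$, where the $c_n$ are integers, $|c_n|\le r$, and infinitely many are non-zero. Suppose it vanishes. Then $2^{n^2}\sum_{l>n}c_l2^{-l^2}$ is an integer for each $n$, and its absolute value is at most $r2^{-2n}$. So these tails vanish for all large $n$. Hence $c_n=0$ for all large $n$, a contradiction. ■

Given the partition $\{A_1,\dots,A_k\}$, write $S_x=\sum_ix_i1_{A_i}$ for $x\in\mathbb R^k$. For a charge $w$, write $\pi(w)=(w(A_1),\dots,w(A_k))$.

**Lemma 16** *If $Z$ satisfies Eq. (11), then $|T(Z+S_x)|\le2(k-1)$ for every $x\in\mathbb R^k$.*

**Proof.** Form a bipartite multigraph whose vertices are the $k$ cells and the tie levels of $Z+S_x$. Each tied player is an edge joining his cell to his level.

A cycle, possibly of length two, would give distinct players $a_1,b_1,\dots,a_s,b_s$ with $a_j\in A_{i_j}$, $b_j\in A_{i_{j+1}}$, $i_{s+1}=i_1$, and

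$$Z(a_j)+x_{i_j}=Z(b_j)+x_{i_{j+1}}.$$

Summing over $j$ contradicts Eq. (11). So the graph is a forest.

Each level has degree between $2$ and $k$. If $L\ge1$ of the levels have $e$ incident edges in total, then $2L\le e\le k+L-1$. Hence $L\le k-1$ and $e\le2(k-1)$. ■

**Lemma 17** *Let $(\Omega,\Sigma)$ be standard Borel, $\nu\in ac(\Sigma)$ and $m\in core(\nu)$. If $Z\in B(\Sigma)$ satisfies Eq. (11), there is $x\in\mathbb R^k$ such that $\pi(m)\in co\,\pi(W(Z+S_x))$.*

**Proof.** We use induction on $k$, over all spaces and games. For $k=1$ the claim holds because every derivative has total mass $\nu(\Omega)$. For $k>1$, call a union $U$ of cells *proper* if $\varnothing\ne U\ne\Omega$.

*Case 1: $m(U)>\nu(U)$ for every proper union $U$.* Let $\gamma>0$ be the least of these finitely many differences. Then

$$\langle S_x,m\rangle-\nu(S_x)=\int_{\min_i x_i}^{\max_i x_i}[m(S_x\ge t)-\nu(S_x\ge t)]\,dt\ge\gamma\,(\max_ix_i-\min_ix_i).$$

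Consider the continuous function

$$\Phi(x)=\nu(Z+S_x)-\langle S_x,m\rangle .$$

It does not change when the same constant is added to all coordinates. By Eq. (6),

$$\Phi(x)\le\|\nu\|\,\|Z\|-\gamma\,(\max_ix_i-\min_ix_i).$$

So $\Phi$ attains its maximum at some $x$. Put $X=Z+S_x$. By Lemma 16, $T(X)$ is finite.

Suppose that $\pi(m)\notin co\,\pi(W(X))$. Then some $y\in\mathbb R^k$ satisfies $\langle S_y,w\rangle>\langle S_y,m\rangle$ for all $w\in W(X)$. By Theorem 3(ii), $\nu'(X;S_y)>\langle S_y,m\rangle$. Hence $\Phi(x+ty)>\Phi(x)$ for small $t>0$, a contradiction.

*Case 2: $m(U)=\nu(U)$ for some proper union $U$.* Define games on $U$ and on $U^c$ by

$$\nu_1(B)=\nu(B)\quad(B\subseteq U),\qquad\nu_2(B)=\nu(U\cup B)-\nu(U)\quad(B\subseteq U^c).$$

Both are absolutely continuous, and the restrictions of $m$ belong to their cores. Apply the induction hypothesis with the restrictions of $Z$, obtaining functions $X_1$ on $U$ and $X_2$ on $U^c$.

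Let $X=X_1+c$ on $U$ and $X=X_2$ on $U^c$, with $c$ so large that $\inf_UX>\sup_{U^c}X$. This function has the form $Z+S_x$.

Any refinements $X_1'$ and $X_2'$ of $X_1$ and $X_2$ can be joined in the same way into a refinement $X'$ of $X$. The upper sets of $X'$ are those of $X_1'$ and the unions of $U$ with those of $X_2'$. By Theorem 3(i),

$$D\nu(X')=D\nu_1(X_1')+D\nu_2(X_2'),$$

where each summand is extended by zero. Thus $co\,W(X)$ contains $co\,W(X_1)+co\,W(X_2)$, and the claim follows. ■

**Proof of Theorem 6.** Take $Z$ from Lemma 15 and $X=Z+S_x$ from Lemma 17. Lemma 16 bounds $|T(X)|$. The polytope $co\,\pi(W(X))$ has dimension at most $d(\nu)$. Its dimension is also at most $k-1$, since the coordinates of its points sum to $\nu(\Omega)$. By the Carathéodory Theorem, $\pi(m)$ is a convex combination of at most $\min\{k,d(\nu)+1\}$ points of $\pi(W(X))$. ■

### 6.5 Proof of Theorem 7

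Let $\nu\ll\mu$. We divide the argument into three steps.

**Step 1.** *Point (i) holds.*

Let $m\in core(\nu)$. Choose increasingly fine finite partitions that together generate $\Sigma$. Let $m_n$ be the convex combination given by Theorem 6 for the $n$th partition. If $p>d(\nu)$, then $m_n\in co_p\,\mathcal D(\nu)$.

Fix $E$ and $\varepsilon>0$, and let $M$ be as in Lemma 13. There is a union $E'$ of cells of one of the partitions with $M\mu(E\triangle E')\le\varepsilon$. For large $n$ we have $m_n(E')=m(E')$. Lemma 13(iii), applied to $E\setminus E'$ and $E'\setminus E$, then gives

$$|m_n(E)-m(E)|\le8\varepsilon+2M\mu(E\triangle E')\le10\varepsilon .$$

So $m_n\to m$ setwise. Since $\|m_n\|\le\|\nu\|$, the convergence is weak\*.

**Step 2.** *$\mathcal D(\nu)\subseteq core(\nu)$ if and only if $\nu$ is supermodular.*

The "if" part was noted after Lemma 1. Conversely, suppose that $\mathcal D(\nu)\subseteq core(\nu)$. Given $A,B$, let $X=1_{A\cap B}+1_{A\cup B}+Z/2$, with $Z$ as in Lemma 15. This function is injective, and $A\cap B$ and $A\cup B$ are among its upper sets. For $w=D\nu(X)$,

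$$\nu(A\cup B)+\nu(A\cap B)=w(A)+w(B)\ge\nu(A)+\nu(B).$$

The core is convex and weak\*-closed. Hence Steps 1 and 2 prove (iii), the "if" part of (ii), and the necessity of supermodularity in (ii). It remains to prove the lower bound on $p$.

**Step 3.** *If $\nu$ is supermodular and $p\le d(\nu)$, then $co_p\,\mathcal D(\nu)$ is not weak\* dense in the core.*

Let $K$ be the weak\* closure of $\mathcal D(\nu)$. It is a weak\*-compact subset of the core. By Lemma 13(iii), its elements are measures. Choose $X$ with $T(X)$ finite and $\dim co\,W(X)\ge p$.

We claim that *any $w\in K$ that agrees with $\nu$ on the upper sets of $X$ belongs to $W(X)$.*

Write $w$ as the limit of a net $D\nu(X_\alpha)$, with each $X_\alpha$ injective. Passing to a subnet, we may assume that all $X_\alpha$ induce the same order on the finite set $T(X)$. Let $X'$ be a refinement of $X$ that breaks ties in this order.

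Take $a\in T(X)$ and put

$$E=\{X>X(a)\},\qquad F=\{X\ge X(a)\},\qquad U_\alpha=\{X_\alpha\ge X_\alpha(a)\}.$$

The set $U=\{X'\ge X'(a)\}$ equals $(U_\alpha\cap F)\cup E$ for every $\alpha$.

The set function $s_\alpha=D\nu(X_\alpha)-\nu$ is non-negative and submodular. So both $s_\alpha(A\cap B)$ and $s_\alpha(A\cup B)$ are at most $s_\alpha(A)+s_\alpha(B)$. Also $s_\alpha(U_\alpha)=0$, by Theorem 3(i). Therefore

$$0\le s_\alpha(U)\le s_\alpha(F)+s_\alpha(E).$$

The right side tends to $0$, because $w$ agrees with $\nu$ on $E$ and $F$. Thus $w(U)=\nu(U)$.

An upper set of $X'$ that splits no tie class is an upper set of $X$. One that splits a tie class has the form $\{X'\ge X'(a)\}$ with $a\in T(X)$. So $w$ agrees with $\nu$ on all upper sets of $X'$, and $w=D\nu(X')$ by Theorem 3(i). This proves the claim.

The set $co_p\,W(X)$ is a finite union of polytopes of dimension at most $p-1$. So there is $m\in co\,W(X)\setminus co_p\,W(X)$. This $m$ lies in the core and agrees with $\nu$ on the upper sets of $X$.

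Suppose that $m$ is in the weak\* closure of $co_p\,\mathcal D(\nu)$. Since $co_p\,K$ is weak\*-compact, $m=\sum_jt_jw_j$ is a convex combination of at most $p$ elements $w_j\in K$, with all $t_j>0$. Each $w_j$ dominates $\nu$, so it must agree with $\nu$ wherever $m$ does. By the claim, each $w_j$ is in $W(X)$. Hence $m\in co_p\,W(X)$, a contradiction. ■

### 6.6 Proof of Theorem 9

Let $\nu\ll\mu$ with $\mu$ non-atomic, so that $d(\nu)=0$. By Theorem 6, we may assume that the partition is infinite. Take $Z$ from Lemma 15.

Apply Lemma 17 to the partition $\{A_1,\dots,A_{k-1},\bigcup_{i\ge k}A_i\}$. It gives a function $X_k=Z+\sum_ix_i^k1_{A_i}$ and a measure $m_k\in\mathcal D(\nu)$. This measure agrees with $\nu$ on the upper sets of $X_k$, and $m_k(A_i)=m(A_i)$ for $i<k$.

By Lemma 13(iii), the compactness criterion and a diagonal argument, we may pass to a subsequence along which:

- $m_k$ converges setwise to a measure $m_\infty\ll\mu$;
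- $x_i^k-x_j^k$ converges to some $c_{ij}\in[-\infty,\infty]$, for all $i,j$.

Then $m_\infty(A_i)=m(A_i)$ for all $i$. It remains to show that $m_\infty\in\mathcal D(\nu)$.

*The limit ranking.* Call $i$ and $j$ equivalent if $c_{ij}$ is finite. The equivalence classes are linearly ordered by setting $J>J'$ when $c_{ij}=+\infty$ for $i\in J$ and $j\in J'$.

Assign to the classes disjoint open intervals $I_J\subseteq(0,1)$ in the same order. For instance, enumerate the classes, and let $I_{J_n}$ have length $2^{-n}$ and left endpoint $\sum_{l:J_l<J_n}2^{-l}$. For each $J$, choose an index $r(J)\in J$ and an increasing bijection $\psi_J:\mathbb R\to I_J$. Define

$$X(\omega)=\psi_J\big(Z(\omega)+c_{i,r(J)}\big)\qquad(\omega\in A_i,\ i\in J).$$

A tie between $a\in A_i$ and $b\in A_j$ forces $i\ne j$ and $Z(a)-Z(b)=c_{ji}$. By Eq. (11), there is at most one such pair of players for each $(i,j)$. So $T(X)=\{a_1,a_2,\dots\}$ is at most countable. The function

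$$X'=X+\sum_n2^{-n}\,1_{\{X>X(a_n)\}\cup\{a_n\}}$$

is a refinement of $X$.

*Identification of the limit.* Fix a class $J$ and $t\in\mathbb R$, and put

$$U=\{X\ge\psi_J(t)\},\qquad U_k=\{X_k\ge t+x^k_{r(J)}\}.$$

For $\omega\in A_i$ we have $X_k(\omega)-x^k_{r(J)}\to Z(\omega)+c_{i,r(J)}$. Hence $1_{U_k}\to1_U$ outside the countable set $\{X=\psi_J(t)\}$, and so $\mu(U_k\triangle U)\to0$. By Lemma 13,

$$m_\infty(U)=\lim_km_k(U_k)=\lim_k\nu(U_k)=\nu(U)=D\nu(X')(U).$$

Together with $\Omega$, these sets $U$ form a $\pi$-system that generates $\sigma(X)$. By Eq. (7), $m_\infty$ and $D\nu(X')$ coincide outside $T(X)$. Both vanish on the subsets of the countable set $T(X)$. Thus $m_\infty=D\nu(X')$. ■

### 6.7 Proof of Theorem 10

Let $\nu\ll\mu$ with $\mu$ non-atomic. We use two known facts.

(a) A continuous concave function $F$ on a Banach space is Frechet differentiable at $X$ if and only if $\inf_{\delta>0}\Theta_F(X,\delta)=0$, where

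$$\Theta_F(X,\delta)=\sup_{\|Y\|\le1}\frac{2F(X)-F(X+\delta Y)-F(X-\delta Y)}{\delta}$$

(Phelps, 1993, Proposition 1.23). By concavity, $\Theta_F(X,\delta)$ is non-decreasing in $\delta$.

(b) The strongly exposing functionals of a non-empty weakly compact convex subset of a Banach space form a dense $G_\delta$ subset of the dual (Lau, 1976; Bourgain, 1976). They are the points of Frechet differentiability of its support function (Phelps, 1993, Chapter 5).

Let $\tau\ll\mu$ be any supermodular game. By Lemma 13(iii) and the compactness criterion, its core is weakly compact in $L^1(\mu)$. The quotient map $B(\Sigma)\to L^\infty(\mu)$ is continuous and open. So Lemma 1 and (b) show that the Choquet integral of $\tau$ is Frechet differentiable on a dense $G_\delta$ subset of $B(\Sigma)$.

**Step 1.** *There is $H\in B(\Sigma)$ such that $\nu$ is Frechet differentiable at $H+S_x$ for every $x\in\mathbb R^k$.*

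By Eq. (6), the set $O_n=\{X:\inf_\delta\Theta_\nu(X,\delta)<1/n\}$ is open. By compactness of $[-n,n]^k$, so is

$$V_n=\{H:H+S_x\in O_n\text{ for all }x\in[-n,n]^k\}.$$

By (a), any $H\in\bigcap_nV_n$ will do. By the Baire Theorem, it suffices to show that each $V_n$ is dense.

Fix $n$, $H_0\in B(\Sigma)$ and $\eta>0$. Choose $\varepsilon>0$, then $M$ as in Lemma 13, and then $\beta>0$, so that

$$2k^2(\varepsilon+Mk^2\beta)<1/n.\tag{12}$$

Choose a finite partition $\mathcal C$ refining $\{A_i\}$, whose cells have $\mu$-measure at most $\beta$, and a function $H_1=\sum_{C\in\mathcal C}h_C1_C$ with $\|H_1-H_0\|<\eta$. After a small perturbation, the numbers $h_C$ are linearly independent over $\mathbb Q$. The differences $h_C-h_{C'}$, over ordered pairs of distinct cells, are then distinct and non-zero. Pick $g>0$ such that they lie more than $2g$ apart from each other and from $0$.

For disjoint unions $E,D$ of cells of $\mathcal C$, define a game on $\Sigma$ by

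$$\nu_{E,D}(B)=\nu(E\cup(B\cap D))-\nu(E).$$

It is supermodular and $\nu_{E,D}\ll\mu$. By Lemma 13(i), $\|\nu_{E,D}\|\le\varepsilon+M\mu(D)$. There are finitely many such games, so all of them are Frechet differentiable at some $H_2$ with $\|H_2\|<\min\{\eta,g/4\}$. The function $H=H_1+H_2$ is within $2\eta$ of $H_0$. We show that $H\in V_n$.

Fix $x\in\mathbb R^k$. Call two distinct cells of $\mathcal C$ *close* if the values of $H_1+S_x$ on them differ by at most $g$. By the choice of $g$, close cells lie in different sets $A_i$ and $A_j$, and each pair $\{i,j\}$ accounts for at most one close pair. So at most $k^2$ cells belong to close pairs.

List the cells by decreasing value of $H_1+S_x$, and cut the list wherever consecutive values differ by more than $g$. This yields blocks $D_1,\dots,D_L$. At most $k^2$ blocks contain more than one cell, and each of these has measure at most $k^2\beta$. Put $E_l=D_1\cup\dots\cup D_{l-1}$ and $X=H+S_x$.

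If $\|Y\|\le g/4$, all values of $X+Y$ on $D_l$ exceed all its values on $D_{l+1}$. So each upper set of $X+Y$ has the form $E_l\cup B$ with $B\subseteq D_l$. On such sets $\nu$ equals $\sum_l\nu_{E_l,D_l}$, by telescoping. Hence

$$\nu(X+Y)=\sum_{l=1}^L\nu_{E_l,D_l}(X+Y)\qquad(\|Y\|\le g/4).$$

If $D_l$ is a single cell, then $X-H_2$ is constant on $D_l$. The $l$th term then differs from $\nu_{E_l,D_l}(H_2+Y)$ by a constant, so its contribution to $\Theta_\nu(X,\delta)$ tends to $0$ as $\delta\downarrow0$. By Eq. (6), each other block contributes at most $2\|\nu_{E_l,D_l}\|\le2(\varepsilon+Mk^2\beta)$. By Eq. (12), $X\in O_n$. Thus $H\in V_n$.

**Step 2.** *Matching on the partition.*

We follow the induction in Lemma 17. For $k=1$, any point of Frechet differentiability will do.

In Case 1, replace $Z$ by the function $H$ of Step 1. The function $\Phi$ attains its maximum at some $x$, as before, and it is now differentiable. Its gradient at $x$ is $\pi(D\nu(H+S_x))-\pi(m)$, which must vanish.

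In Case 2, the games $\nu_1$ and $\nu_2$ are non-atomic and supermodular. The induction hypothesis gives $X_1$ and $X_2$. Join them into $X$ as before, with $\inf_UX>\sup_{U^c}X$. For small $\|Y\|$,

$$\nu(X+Y)=\nu_1(X_1+Y|_U)+c\,\nu(U)+\nu_2(X_2+Y|_{U^c}).$$

So $\nu$ is Frechet differentiable at $X$, with derivative $D\nu_1(X_1)+D\nu_2(X_2)$. This measure agrees with $m$ on every cell.

Finally, all Frechet derivatives lie in the core, which is bounded and weak\*-closed. Since the simple functions are dense in $B(\Sigma)$, matching on all finite partitions gives weak\* density. ■

### 6.8 Proof of Proposition 11

The function $f$ is Lipschitz on the compact convex set $R(P)$, so $f\circ P$ is non-atomic. For injective $X$, the components of $G_X$ are continuous and non-increasing, and they vanish for large $t$. The chain rule for continuous functions of bounded variation gives

$$f(G_X(t))=-\sum_i\int_t^\infty\frac{\partial f}{\partial x_i}(G_X(s))\,dG_X^i(s)=\sum_i\int_{\{X\ge t\}}\frac{\partial f}{\partial x_i}(G_X\circ X)\,dP_i .$$

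So the measure in Eq. (8) agrees with $f\circ P$ on the sets $\{X\ge t\}$. By Lemma 14 and Theorem 3, it is the derivative at $X$. The other assertions follow from Lemma 5 and Theorems 7 and 9. ■

### 6.9 Proof of Proposition 12

Convexity of $f$ makes $\nu=f\circ P$ supermodular. A continuous convex function on $[0,1]$ is absolutely continuous, and a subchain determines non-overlapping intervals $[P(E_j),P(F_j)]$. Hence $\nu\ll P$, and Lemma 5 gives the upper bound.

Let $f$ be strictly convex, and take a finite set $T$ of $r\ge2$ atoms. Put $X=2$ on $T$ and $X=Z$ elsewhere, with $Z$ as in Lemma 15. Any two players $a,b\in T$ can be ranked first and second in a refinement of $X$. By strict convexity,

$$\Delta_{ab}\nu(\varnothing)=f(P\{a\}+P\{b\})-f(P\{a\})-f(P\{b\})>0 .$$

By Eq. (10), the span of the differences of elements of $W(X)$ contains $\delta_a-\delta_b$ for all $a,b\in T$. Thus $d(\nu)\ge r-1$. ■
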